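\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Without Ellipsoids or Duality: An Elementary Proof for Randomized Set Selection with Group Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Proof for Fair Randomized Set Selection}
\institute{}
\maketitle

\begin{abstract}
Randomization lets a decision maker meet the quotas of several groups on average, even when no single decision meets them all. Tang and Yuan proved that a good distribution over feasible sets can be found in polynomial time whenever weighted sums of the global and group utilities can be approximately maximized. Their proof runs the ellipsoid method on a dual linear program, inside a binary search. We give an elementary proof that uses no ellipsoid method, no dual program and no binary search. It maintains $m+1$ vectors, where $m$ is the number of groups, and raises their determinant while keeping their sum bounded. The update is an algebraic form of a step due to Yamnitsky and Levin, and we verify it in a few lines. As soon as one of the vectors is long, the sets seen so far support the required distribution. The proof accounts for all bit lengths and incurs no additive error.
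\end{abstract}

\section{Introduction}
Committees, data summaries and product assortments are often chosen by algorithms, and the choice affects different groups of people differently. Tang and Yuan \cite{TY} model such tasks by a family $\F$ of feasible sets, a global utility $f$, and group utilities $g_1,\dots,g_m$. One seeks a distribution over $\F$ that maximizes the expectation of $f$ and gives each $g_t$ an expectation of at least $\alpha_t$. This is a linear program, called $\textbf{P.0}$, with one variable for each feasible set.

The main theorem of \cite{TY} reduces $\textbf{P.0}$ to the approximate maximization of $f+\sum_t z_tg_t$ for given weights $z\geq 0$. Its difficulty lies in finding polynomially many sets that support a good distribution. The proof in \cite{TY} leaves this to the ellipsoid method, applied to the dual of a relaxed program. It locates the objective value by binary search, rescales a dual solution to bound the optimum, and dualizes again to recover a distribution. The present paper proves the theorem directly, in three steps.
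\begin{itemize}
\item We record how far each set falls short of the $m+1$ targets. By averaging, one call to the subroutine gives a computable upper bound on such a deficit vector, orthogonal to any prescribed positive vector. The optimal value is never guessed.
\item We use this bound to update $m+1$ vectors so that their sum stays fixed and their determinant grows. Since the vectors are only upper bounds, rounding them up is enough to keep the numbers short.
\item A large determinant forces a long vector. By Cramer's rule, a long vector shows that some mixture of the sets already found has no deficit.
\end{itemize}
The only algorithmic facts we import are that explicitly listed linear systems and linear programs can be solved in polynomial time. We solve one linear program, at the very end, and it has the same form as the final program in \cite{TY}.

\paragraph{Additional Related Work.}
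The argument of \cite{TY} is an instance of the ellipsoid method with approximate separation, as developed by Carr and Vempala \cite{CV} and Jansen \cite{Jansen} from the theory in \cite{GLS}. It can be shortened by quoting that theory, but the quoted results then supply the polynomial bound. The same holds for the exact oracle algorithm of Dadush, V\'egh and Zambelli \cite{DVZ}, which extracts approximate Farkas certificates from a cutting plane method. Elementary alternatives are known for the related problem of convex decomposition. They either take time polynomial in $1/\epsilon$ for error $\epsilon$ \cite{EMR,KFB} or have no bound on the number of iterations \cite{Fadaei}, so they do not give the full theorem.

The closest work to our proof is the method of simplices of Yamnitsky and Levin \cite{YL}, especially its algebraic version by Levin \cite{Levin}. The determinant potential, its use to drive non-negative multipliers to infinity, and the update in Lemma~\ref{lem:exchange} are theirs up to notation and step size. Bartels \cite{Bartels} showed that the method needs rounding and gave a rounding procedure. The averaging in Lemma~\ref{lem:oracle} is standard, and the way it avoids the unknown optimum parallels the accuracy certificates of Nemirovski, Onn and Rothblum \cite{NOR}. Obtaining exact solutions from bounds on vertices is classical \cite{Schrijver}. Our contribution is to combine these ideas in one upward closed cone of deficits. There the approximate subroutine, the unknown optimum and the rounding each take a few lines, and no enclosing body or volume estimate is needed.

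\section{Preliminaries and Problem Statement}
Let $V$ be a set of $n$ items and let $\F\subseteq 2^V$ be the family of feasible sets. We are given functions $f,g_1,\dots,g_m:2^V\to\mathbb{R}_{\geq0}$, where $m\geq1$, and quotas $\alpha\in\mathbb{R}^m_{\geq 0}$. Write $g=(g_1,\dots,g_m)$ and $d=m+1$. Inequalities between vectors are coordinatewise, $\one$ is the all-ones vector, and $|\lambda|$ is the sum of the coordinates of a non-negative vector $\lambda$.

\begin{center}
\fbox{\begin{minipage}{0.75\textwidth}
\small
$\textbf{P.0}$\quad $\max_{x\in\mathbb{R}_{\geq0}^{\F}}\ \sum_{S\in\F}x_Sf(S)$\\[2pt]
\textbf{subject to:}\quad $\sum_{S\in\F}x_S\,g(S)\geq\alpha$,\quad $|x|\leq1$.
\end{minipage}}
\end{center}

As in \cite{TY}, the program is taken to be feasible, and $OPT$ denotes its value. A \emph{$(\rho,\mu)$-approximation} is a vector $x\geq0$ with
\[
|x|\leq1,\qquad \sum_Sx_Sf(S)\geq\rho\,OPT,\qquad \sum_Sx_S\,g(S)\geq\mu\alpha .
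\]

Running time is measured in the usual bit model. A rational number has \emph{height} at most $H$ if it equals $p/q$ for integers with $|p|,|q|\leq H$. The numbers $f(S)$, $g_t(S)$, $\alpha_t$, $\rho$ and $\mu$ have height at most a given integer $M\geq2$, and the utilities can be evaluated in polynomial time. Here ``polynomial'' means polynomial in $n$, $m$ and $\log M$.\footnote{An irrational $\rho$ or $\mu$ is represented by its first $k$ binary digits, at a cost polynomial in $k$. Hypothesis (\ref{eq:hyp}) below survives this truncation because utilities are non-negative.}

We use two textbook facts \cite{Schrijver} about a non-empty polyhedron $Q=\{\lambda\geq0: B\lambda\leq b\}$, where $B$ has $d$ rows and any number of columns.
\begin{description}
\item[(F1)] Either $Q$ is the convex hull of its vertices, or it contains a ray, whose direction is a non-zero $\lambda\geq0$ with $B\lambda\leq0$.
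\item[(F2)] Suppose the entries of $B$ and $b$ have height at most $H\geq2$. Then a vertex of $Q$ has at most $d$ non-zero coordinates. They can be written over a common denominator, with all numerators and the denominator at most $H^{3d^2}$.
\end{description}
To see (F2), note that the non-zero coordinates solve a non-singular subsystem of $B\lambda=b$ of order at most $d$. Clearing denominators row by row gives integers of absolute value at most $H^{d+1}$. The determinants in Cramer's rule are then at most $d!\,H^{d(d+1)}\leq H^{3d^2}$ in absolute value.

\section{Approximation Algorithm for $\textbf{P.0}$}
\label{sec:main}
We recall the subproblem and the main theorem of Tang and Yuan.

\begin{definition}[FairMax \cite{TY}]
For $z\in\mathbb{R}^m_{\geq0}$, \textsc{FairMax}$(z,\F)$ is the problem of maximizing $f(S)+z\cdot g(S)$ over $S\in\F$.
\end{definition}

\begin{theorem}[Tang and Yuan \cite{TY}]
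\label{thm:main}
Let $\rho,\mu\in[0,1]$. Assume that a polynomial-time subroutine, given any $z\geq0$, returns a set $A\in\F$ with
\begin{equation}
\label{eq:hyp}
f(A)+z\cdot g(A)\ \geq\ \rho f(S)+\mu\,z\cdot g(S)\qquad\text{for all }S\in\F .
\end{equation}
Then a $(\rho,\mu)$-approximation for $\textbf{P.0}$ can be computed in polynomial time.
\end{theorem}

The proof occupies the rest of this section. Index the coordinates of $\mathbb{R}^d$ by $0,\dots,m$, and define the \emph{deficit} of a set $S\in\F$ as
\[
a(S)=\bigl(\rho\,OPT-f(S),\ \ \mu\alpha-g(S)\bigr)\in\mathbb{R}^d .
\]
Call a family $\F'\subseteq\F$ \emph{sufficient} if $\sum_{S\in\F'}\lambda_Sa(S)\leq0$ for some non-zero $\lambda\geq0$. In that case $\lambda/|\lambda|$ is a $(\rho,\mu)$-approximation, and hence so is every optimal solution of the following program.

\begin{center}
\fbox{\begin{minipage}{0.75\textwidth}
\small
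$\textbf{LP}(\F')$\quad $\max_{x\in\mathbb{R}_{\geq0}^{\F'}}\ \sum_{S\in\F'}x_Sf(S)$\\[2pt]
\textbf{subject to:}\quad $\sum_{S\in\F'}x_S\,g(S)\geq\mu\alpha$,\quad $|x|\leq1$.
\end{minipage}}
\end{center}

It is therefore enough to find a sufficient family in polynomial time. We work in the cone
\[
C(\F')=\Bigl\{u\in\mathbb{R}^d:\ u\geq\sum_{S\in\F'}\lambda_Sa(S)\text{ for some }\lambda\geq0\Bigr\}.
\]
It contains the unit vectors $e_0,\dots,e_m$ and grows with $\F'$. It is closed under non-negative combinations and under increasing a coordinate.

\paragraph{Bounding a deficit without knowing $OPT$.}
We cannot compute coordinate $0$ of a deficit, but the subroutine supplies a substitute.

\begin{lemma}
\label{lem:oracle}
Let $A$ be the set returned for $z\geq0$, and put
\[
v(z,A)=\bigl(z\cdot(g(A)-\mu\alpha),\ \ \mu\alpha-g(A)\bigr).
\]
Then $v(z,A)\geq a(A)$ and $(1,z)\cdot v(z,A)=0$.
\end{lemma}
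\begin{proof}
Let $x^*$ be optimal for $\textbf{P.0}$. Multiply (\ref{eq:hyp}) by $x^*_S$ and sum over $S$. Since $|x^*|\leq1$ and $f(A)+z\cdot g(A)\geq0$, we obtain
\[
f(A)+z\cdot g(A)\geq\rho\,OPT+\mu\,z\cdot\alpha .
\]
This is the claimed inequality in coordinate $0$. The other coordinates agree, and the orthogonality is immediate. \qed
\end{proof}

\paragraph{Increasing a determinant while preserving a sum.}
The next lemma is the step of Yamnitsky and Levin \cite{Levin,YL} in the form we need.

\begin{lemma}
\label{lem:exchange}
Let $U$ be a $d\times d$ matrix with columns $u_0,\dots,u_m$ and $\det U>0$. Let $y$ satisfy $y\cdot u_j=1$ for all $j$, and let $v\neq0$ satisfy $y\cdot v\leq0$. Then one can compute a matrix $U'$ whose columns are non-negative combinations of $v,u_0,\dots,u_m$, such that
\[
\sum_ju'_j=\sum_ju_j\qquad\text{and}\qquad\det U'\geq\Bigl(1+\frac1{4d^2}\Bigr)\det U .
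\]
\end{lemma}
\begin{proof}
Write $v=\sum_jc_ju_j$, so that $\sum_jc_j=y\cdot v\leq0$. Let $c_r$ be a largest coefficient, and put
\[
P=\sum_{j\neq r}\max(c_j,0),\qquad N=\sum_{j\neq r}\max(-c_j,0).
\]
Since $c\neq0$, the smallest coefficient is negative, and as $d\geq2$ this gives $N>0$. Scale $v$ by a positive factor so that $N=1/(2d)$. We have $c_r+P\leq N$, so every $c_j$ is less than $1$. Moreover $P\leq(1-1/d)N$, because either $P=0$ or $c_r\geq P/(d-1)$. Define
\[
u'_j=(1-c_j)u_j\quad(j\neq r),\qquad u'_r=(1-c_r)u_r+v=u_r+\sum_{j\neq r}c_ju_j .
\]
These are non-negative combinations of $v,u_0,\dots,u_m$, and their sum is $\sum_ju_j$. The last expression for $u'_r$ shows that
\[
\frac{\det U'}{\det U}=\prod_{j\neq r}(1-c_j)\geq(1-P)(1+N)\geq1-N^2+\frac Nd=1+\frac1{4d^2},
\]
as required. \qed
\end{proof}

Algorithm~\ref{alg} alternates the two lemmas. Its parameters, which we have not optimized, are
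\[
R=M^{16d^4},\qquad D=(2dR)^d,\qquad T=8d^2\lceil\log_2D\rceil,\qquad\delta=\frac1{dTD}.
\]
The number $T$ is polynomially bounded, and the other three have polynomial bit length. Call a matrix \emph{small} if all its entries are less than $R$ in absolute value.

\begin{algorithm}[ht]
\caption{A $(\rho,\mu)$-approximation for $\textbf{P.0}$}
\label{alg}
\begin{algorithmic}[1]
\STATE $\F'\leftarrow\emptyset$; $U\leftarrow$ the $d\times d$ identity matrix
\WHILE{$U$ is small}
\STATE find $y$ with $y\cdot u_j=1$ for every column $u_j$ of $U$
\IF{$y_i\leq0$ for some $i$}
\STATE $v\leftarrow e_i$
\ELSE
\STATE call the subroutine on $z=(y_1,\dots,y_m)/y_0$ to get $A$
\STATE add $A$ to $\F'$; $v\leftarrow v(z,A)$
\ENDIF
\STATE \textbf{if} $v=0$ \textbf{then} leave the loop
\STATE compute $U'$ by Lemma~\ref{lem:exchange}
\STATE $U\leftarrow U'$ with every entry rounded up to a multiple of $\delta$
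\ENDWHILE
\STATE \textbf{return} an optimal solution of $\textbf{LP}(\F')$
\end{algorithmic}
\end{algorithm}

In both branches $v\in C(\F')$ and $y\cdot v\leq0$. This is clear for $v=e_i$, and it follows from Lemma~\ref{lem:oracle} for $v=v(z,A)$.

\paragraph{Bounding the running time.}
Consider an iteration that starts with $\det U\geq1$ and ends with a small matrix. The entries of $U'$ are then at most $2R$ in absolute value, before and after rounding. So rounding changes each of the $d!$ terms of the determinant by at most $d\delta(2R)^{d-1}$, and the total change is at most $\delta D\leq1/(8d^2)$. By Lemma~\ref{lem:exchange}, the iteration multiplies $\det U$ by at least $1+1/(8d^2)$.

By induction, every iteration starts with $\det U\geq1$, so all steps are well defined. A small matrix has determinant at most $d!\,R^d<D$, whereas
\[
\Bigl(1+\frac1{8d^2}\Bigr)^T\geq2^{\lceil\log_2D\rceil}\geq D .
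\]
Hence there are at most $T$ iterations.

Each iteration starts from a small matrix of multiples of $\delta$, which has polynomial bit length. It solves two linear systems, calls the subroutine at most once, and evaluates the formulas in the two lemmas. This takes polynomial time. The final program is listed explicitly and has at most $T$ variables, so it too is solved in polynomial time \cite{Karmarkar}.

\paragraph{Showing that $\F'$ is sufficient.}
If the loop ends with $v=0$, then $a(A)\leq0$ by Lemma~\ref{lem:oracle}, and we are done. Otherwise some column $u$ of the final matrix has a coordinate of absolute value at least $R$.

All columns stay in $C(\F')$ throughout, since they change only by non-negative combinations and upward rounding. Their sum starts at $\one$ and changes only by rounding, so it is at most $(1+dT\delta)\one\leq2\cdot\one$. Thus both $u$ and $2\cdot\one-u$ lie in $C(\F')$, the latter because it dominates the sum of the other columns. Choose $\lambda',\lambda''\geq0$ with
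\begin{equation}
\label{eq:sandwich}
\sum_{S\in\F'}\lambda'_Sa(S)\ \leq\ u\ \leq\ 2\cdot\one-\sum_{S\in\F'}\lambda''_Sa(S).
\end{equation}
Then $\lambda=\lambda'+\lambda''$ belongs to the polyhedron
\[
Q=\Bigl\{\xi\in\mathbb{R}^{\F'}_{\geq0}:\ \sum_{S\in\F'}\xi_Sa(S)\leq2\cdot\one\Bigr\}.
\]
Every coordinate of a deficit is at most $2M$ in absolute value. So (\ref{eq:sandwich}) gives $R\leq2+2M|\lambda|$, and therefore
\begin{equation}
\label{eq:large}
|\lambda|\geq\frac{R-2}{2M}>d\,M^{15d^4}.
\end{equation}

No vertex of $Q$ is this large. Indeed, (F2) applied to $\textbf{P.0}$ shows that $OPT$ has denominator at most $M^{3d^2+d}$. The coordinates of the deficits therefore have height at most $2M\cdot M^{3d^2+d+2}\leq M^{5d^2}$. Now (F2) applied to $Q$ gives $|\xi|\leq d\,M^{15d^4}$ for every vertex $\xi$.

By (\ref{eq:large}), $Q$ is not the convex hull of its vertices. So (F1) gives a non-zero $\xi\geq0$ with $\sum_{S\in\F'}\xi_Sa(S)\leq0$. Thus $\F'$ is sufficient, and Theorem~\ref{thm:main} is proved. \qed

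\section{Applications}
Algorithm~\ref{alg} can replace the ellipsoid method in the applications of \cite{TY}. We recall two of them, where the guarantee now comes without an additive term.

\subsection{Monotone Submodular Utilities}
Let $f$ and all $g_t$ be non-negative, monotone and submodular, and let $\F$ consist of the sets of size at most $k$, where $1\leq k\leq n$. Then $f+z\cdot g$ has the same three properties. The greedy algorithm maximizes such a function over $\F$ within the factor $\theta=1-(1-1/k)^k>1-1/e$ \cite{NWF}. This factor is rational and has polynomial bit length. Theorem~\ref{thm:main} with $\rho=\mu=\theta$ gives a $(1-1/e,1-1/e)$-approximation.

\subsection{Assortment Planning with Market Share Constraints}
In the multinomial logit model with rational data, let $f(S)$ be the expected revenue of an assortment $S\subseteq V$, and let $g_t(S)$ be the market share of product group $t$. Then $f+z\cdot g$ is the expected revenue after adding $z_t$ to the revenue of every product in group $t$, for each $t$. It is maximized by offering the $l$ products of highest modified revenue, for some $l$ \cite{TvR}. Hence (\ref{eq:hyp}) holds with $\rho=\mu=1$, and Algorithm~\ref{alg} solves $\textbf{P.0}$ exactly.

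\section{Discussion on Other Fairness Constraints}
Tang and Yuan also treat upper bounds and pairwise parity, repeating their proof for each. Both cases follow from one observation, which is proved in the appendix.

\begin{proposition}
\label{prop:signs}
Theorem~\ref{thm:main} remains true when the functions $g_t$ and the quotas $\alpha_t$ may take negative values.
\end{proposition}

\subsection{Upper Bounds}
To impose $\alpha_t\leq\sum_Sx_Sg_t(S)\leq\beta_t$ with $\beta_t\geq0$, use the functions $g_t$ and $-g_t$ with quotas $\alpha_t$ and $-\beta_t$. Suppose that (\ref{eq:hyp}) holds for these $2m$ functions. Proposition~\ref{prop:signs} gives a solution of value at least $\rho$ times the optimum, in which the expected utility of group $t$ lies between $\mu\alpha_t$ and $\mu\beta_t\leq\beta_t$. This recovers \cite[Theorem~2]{TY}, whose hypothesis we read with the signed weights on both sides, as its proof requires.

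\subsection{Pairwise Fairness}
To keep all expected group utilities within $\gamma\geq0$ of each other, use the functions $g_{t'}-g_t$, each with quota $-\gamma$. Suppose that (\ref{eq:hyp}) holds for them. We obtain a solution of value at least $\rho$ times the optimum, in which all differences are at most $\mu\gamma\leq\gamma$. This recovers \cite[Theorem~3]{TY}.

\section{Conclusion}
The reduction of Tang and Yuan follows from an averaging inequality, a determinant computation and Cramer's rule. The resulting algorithm consists of a single loop and one explicit linear program. The determinant alone bounds its number of iterations, and the guarantee of the subroutine is used only to keep the columns inside the cone of deficits.

\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:signs}}
Add to $\F$ a formal element $\bot$ with $f(\bot)=0$ and $g(\bot)=0$. This does not change $OPT$. Let the subroutine return $\bot$ whenever its original answer $A$ has $f(A)+z\cdot g(A)<0$. Then (\ref{eq:hyp}) holds on the enlarged family, and its left side is always non-negative. This non-negativity, in Lemma~\ref{lem:oracle}, is the only use of the signs of $g$ and $\alpha$ in Section~\ref{sec:main}. So Algorithm~\ref{alg} returns a $(\rho,\mu)$-approximation for the enlarged family. Deleting the coordinate of $\bot$ changes no expected utility and preserves $|x|\leq1$. \qed

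\begin{thebibliography}{99}
\bibitem{Bartels} Bartels, S.G.: The complexity of Yamnitsky and Levin's simplices algorithm. Technical Report 478-1995, TU Berlin (1995)

\bibitem{CV} Carr, R., Vempala, S.: Randomized metarounding. Random Structures \& Algorithms \textbf{20}(3), 343--352 (2002)

\bibitem{DVZ} Dadush, D., V\'egh, L.A., Zambelli, G.: On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820 (2026). Preliminary version in SODA 2022

\bibitem{EMR} Elbassioni, K., Mehlhorn, K., Ramezani, F.: Towards more practical linear programming-based techniques for algorithmic mechanism design. arXiv:1408.1577 (2014)

\bibitem{Fadaei} Fadaei, S.: Mechanism design via Dantzig-Wolfe decomposition. arXiv:1508.04250 (2015)

\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{Jansen} Jansen, K.: Approximate strong separation with application in fractional graph coloring and preemptive scheduling. Theoretical Computer Science \textbf{302}, 239--256 (2003)

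\bibitem{Karmarkar} Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica \textbf{4}(4), 373--395 (1984)

\bibitem{KFB} Kraft, D., Fadaei, S., Bichler, M.: Fast convex decomposition for truthful social welfare approximation. arXiv:1408.2690 (2014)

\bibitem{Levin} Levin, L.A.: Climbing LP algorithms. arXiv:2101.00101 (2021)

\bibitem{NWF} Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions---I. Mathematical Programming \textbf{14}, 265--294 (1978)

\bibitem{NOR} Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Mathematics of Operations Research \textbf{35}(1), 52--78 (2010)

\bibitem{Schrijver} Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)

\bibitem{TvR} Talluri, K., van Ryzin, G.: Revenue management under a general discrete choice model of consumer behavior. Management Science \textbf{50}(1), 15--33 (2004)

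\bibitem{TY} Tang, S., Yuan, J.: Beyond submodularity: A unified framework of randomized set selection with group fairness constraints. arXiv:2304.06596 (2023)

\bibitem{YL} Yamnitsky, B., Levin, L.A.: An old linear programming algorithm runs in polynomial time. In: Proc. 23rd FOCS, pp. 327--328 (1982)
\end{thebibliography}
\end{document}
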